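# Linear Multiple Objective Problems with Interval Coefficients: Minimal Test Families and a Golden Ratio Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear multiple objective programs with $n$ nonnegative variables, $m$ independent equations and $p$ criteria with interval coefficients. Bitran reduced efficiency under all realizations to $2^n$ criteria matrices, and to $2^m$ at an extreme point. For $p\ge 2n+1$ we determine, at every feasible point, the least number of matrices that suffice when their positions within the intervals are chosen independently of the interval data. Its maximum over extreme points is exactly $\sum_{i<n-m}\binom mi$. This is at most $\varphi^{n-1}$, where $\varphi=1.618\ldots$ is the golden ratio.

For rational data and any $p$, any extreme point can be tested in time $O^*(\varphi^n)$, and all extreme points efficient under every realization can be listed in time $O^*(1.9992^n)$. If $p$ is part of the input and CNF satisfiability has no algorithm with exponential base below $2$, then the base $\varphi$ is optimal, and the listing cannot be done with base $1.97$.

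## 1. Introduction

A linear multiple objective problem has the form
$$\operatorname{Max}\{Cx: x\in F\},\qquad F=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\},$$
where $C$ is $p$ by $n$ and $A$ is $m$ by $n$. A point $x\in F$ is efficient for $C$ if no $y\in F$ satisfies $Cy\ge Cx$ and $Cy\ne Cx$. These points form the set $EF(C)$. When the criteria are known only through bounds $L\le U$, one is led to
$$(P):\qquad \operatorname{Max}\{Cx:x\in F,\ C\in\Phi\},\qquad \Phi=\{C:L\le C\le U\}.$$
The solution set of $(P)$ is $EF=\bigcap_{C\in\Phi}EF(C)$. Its members are also called necessarily efficient. We write $F_{ex}$ for the extreme points of $F$, and $EF_{ex}=EF\cap F_{ex}$.

Bitran [2] proved that $\Phi$ may be replaced by the $2^n$ matrices whose columns are taken from $L$ or $U$. At an extreme point only the $m$ basic columns have to be varied, and he searched the $2^m$ choices by implicit enumeration. Further tests and conditions are found in Inuiguchi and Sakawa [12], Hladík [7], Henriques et al. [6] and the survey [15]. Hladík [8] showed that testing a point is co-NP-complete, and that for unrestricted $p$ it remains hard at non-degenerate extreme points.

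These results leave open how many matrices are needed and what the correct exponential rate is. We know of no earlier worst-case bound for the general extreme point test that is exponentially smaller than $2^n$. Bitran's algorithm can solve as many as $2^{n-1}-1$ linear programs (Example 3.2).

In this paper we identify a family of matrices that suffices for any given set of feasible points. For $p\ge 2n+1$ it has minimum size among all families whose positions within the intervals are chosen without knowledge of $L$ and $U$. For rational data we also obtain the following bounds on computing time.

| Task | Time achieved | Conditionally impossible |
|---|---|---|
| Test an extreme point | $O^*(\varphi^n)$ | $O^*(c^n)$, $c<\varphi$ |
| Test an arbitrary feasible point | $O^*(2^n)$, already from [2] | $O^*(c^n)$, $c<2$ |
| List $EF_{ex}$ | $O^*(1.9992^n)$ | $O^*(1.97^n)$ |

The algorithms allow degeneracy and any number of criteria. In the last column $p$ is part of the input, and we assume the following consequence of the Strong Exponential Time Hypothesis [11].

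**(SAT):** There is no $c<2$ such that satisfiability of CNF formulas in $V$ variables, with clauses of any length, can be decided in time $O^*(c^V)$.

Several of our tools are classical. Decomposition by orthants goes back to the theorem of Oettli and Prager [14]. It is used for related systems in [9], where Proposition 11 also bounds from below the number of sign vectors needed in a different test. We use cell enumeration [1, 16], a trimmed subset transform in the manner of [3], and the covering code idea of [5].

Section 2 determines the minimal families. Section 3 gives the test for one point, and Section 4 the algorithm for $EF_{ex}$. Lower bounds on computing time are proved in Section 5, and open questions are collected in Section 6.

The following notation is used throughout. We assume that $A$ has rank $m\ge1$ and that $F$ has more than one point, and we put $k=n-m$. Vector inequalities are componentwise, and $y\gneq 0$ means $y\ge0$, $y\ne0$. We write $[n]=\{1,\dots,n\}$, $\operatorname{supp}(x)=\{j:x_j\neq0\}$ and $\operatorname{neg}(d)=\{j:d_j<0\}$. In statements about algorithms the data are rational, and $O^*$ omits factors polynomial in the input length. Finally,
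$$\beta(s,j)=\sum_{0\le i\le j}\binom si,\qquad \tau(m,k)=\beta(m,k-1),\qquad \varphi=\frac{1+\sqrt5}2 .$$

## 2. Properties of (P)

The cone of feasible directions at $x\in F$ is
$$T(x)=\{d: Ad=0,\ d_j\ge 0\text{ for } j\notin\operatorname{supp}(x)\}.$$
Thus $x\notin EF(C)$ exactly when $Cd\gneq0$ for some $d\in T(x)$. Every cone $T(x)$ spans the same space $D=\operatorname{span}(F-F)$, of dimension at most $k$.

Let $J$ be the set of coordinates that are not constant on $F$. Vectors of $D$ vanish outside $J$. Call $d\in D$ *generic* if $d_j\ne0$ for all $j\in J$, and define the *patterns*
$$\mathcal N(x)=\{\operatorname{neg}(d):d\in T(x)\text{ generic}\},\qquad \mathcal N(X)=\bigcup_{x\in X}\mathcal N(x).$$
They do not depend on the criteria. Each member of $\mathcal N(x)$ is a subset of $J\cap\operatorname{supp}(x)$.

For $N\subseteq[n]$, let $C^N$ have the columns of $L$ in the positions $N$ and those of $U$ elsewhere. A vector $d$ *conforms* to $N$ if $d_j\le0$ for $j\in N$ and $d_j\ge0$ for $j\notin N$. We call $N$ *improving* if the linear system
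$$Ad=0,\qquad d\text{ conforms to }N,\qquad C^Nd\ge0,\qquad \mathbf 1^{\mathsf T}C^Nd\ge1\tag{2.1}$$
has a solution.

**Proposition 2.1:** For $x\in F$ the following are equivalent:

a) $x\notin EF$;

b) some $N\in\mathcal N(x)$ is improving;

c) $x\notin EF(C^N)$ for some $N\in\mathcal N(x)$;

d) $\operatorname{supp}(x)$ contains an improving set.

Moreover, every $d\in T(x)$ conforms to a member of $\mathcal N(x)$.

*Proof:* The cone $T(x)$ has interior points relative to $D$, so it contains a generic vector $g$. If $d\in T(x)$ and $\varepsilon>0$ is small, then $d+\varepsilon g$ is generic and $d$ conforms to $\operatorname{neg}(d+\varepsilon g)$. This proves the last assertion.

If $d$ conforms to $N$, then $C^Nd\ge Cd$ for every $C\in\Phi$. Hence a) implies b), after scaling $d$. If $N\subseteq\operatorname{supp}(x)$, every solution of (2.1) lies in $T(x)$. Hence b) implies c), and d) implies a). The implications from c) to a) and from b) to d) are immediate. ∎

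To show that no pattern can be saved, we allow much more general ways of selecting matrices. A *template* is a matrix $\Theta\in[0,1]^{p\times n}$. It selects the matrix with entries $L_{ij}+\Theta_{ij}(U_{ij}-L_{ij})$. A family of templates is a *test family* for $X\subseteq F$ if, for all $L\le U$, every point of $X$ that is efficient for all selected matrices lies in $EF$. The family may depend on $A$, $b$, $X$ and $p$. Both reductions in [2] are of this kind.

**Theorem 2.2:** Every $X\subseteq F$ has a test family of size $|\mathcal N(X)|$. If $p\ge2n+1$, it has no smaller one.

*Proof:* By Proposition 2.1, the templates that select $C^N$, $N\in\mathcal N(X)$, form a test family.

For the converse fix $N\in\mathcal N(X)$. Choose $x\in X$ and a generic $g\in T(x)$ with $\operatorname{neg}(g)=N$. For $j\in J$, let criterion $j$ involve only variable $j$. Its coefficient $c_j$ ranges over $[0,1]$ if $j\in N$, and over $[-1,0]$ otherwise. Take a basis $h^1,\dots,h^{n-1}$ of $g^\perp$, and let rows $n+1,\dots,2n+1$ be the exact vectors
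$$h^1,\ \dots,\ h^{n-1},\ -(h^1+\dots+h^{n-1}),\ g.$$
All other rows are zero. The choice $c_j=0$ for all $j\in J$ gives $Cg\gneq0$, so $x\notin EF$.

A test family must therefore select some $C$ with $Cd\gneq0$ for a feasible direction $d$. The exact rows force $d$ to be a positive multiple of $g$. Then $c_jg_j\ge0$, which forces $c_j=0$ for every $j\in J$. The template consequently has $\Theta_{jj}=0$ for $j\in N$ and $\Theta_{jj}=1$ for $j\in J\setminus N$. Different patterns thus require different templates. ∎

We count patterns with the classical formula for hyperplane arrangements [4]. On an affine space of dimension at most $j$, any $s$ affine functions take at most $\beta(s,j)$ zero-free sign vectors. Equality holds for $s$ hyperplanes in general position in $\mathbb R^j$. We also use the following consequence of the binomial theorem:
$$\beta(s,j)\le(1+z)^sz^{-j}\qquad(0<z\le1).\tag{2.2}$$
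For $z=1/\varphi$ it reads $\beta(s,j)\le\varphi^{s+j}$.

**Theorem 2.3:**

a) Every extreme point $x$ satisfies $|\mathcal N(x)|\le\tau(m,k)\le\varphi^{n-1}$.

b) For all $m,k\ge1$, some rational $F$ has a non-degenerate extreme point with $|\mathcal N(x)|=\tau(m,k)$.

c) For $I\subseteq[n]$, there are at most $\beta(|I|,k)$ sets $N\cap I$ with $N\in\mathcal N(F)$.

*Proof:* a) Let $S=\operatorname{supp}(x)$. The columns of $A$ indexed by $S$ are independent. Hence $|S|\le m$, and $h(d)=\sum_{j\notin S}d_j$ is positive on $T(x)\setminus\{0\}$. Generic feasible directions can therefore be scaled into $\{d\in D:h(d)=1\}$, which has dimension at most $k-1$. Their patterns are determined by the signs of the at most $m$ functions $d_j$, $j\in S\cap J$. Now apply the arrangement formula and (2.2).

b) For $k=1$ any non-degenerate extreme point will do, since $\tau(m,1)=1$. For $k\ge2$, take rational affine functions $f_1,\dots,f_m$ on $\mathbb R^{k-1}$ whose zero sets are in general position. Choose a simplex with rational vertices $z^1,\dots,z^k$ whose interior meets all their cells. Let
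$$F=\Big\{(w,\mu)\ge0:\ w_l-\sum_{j=1}^kf_l(z^j)\mu_j=1,\quad l\in[m]\Big\},\qquad x=(\mathbf 1,0).$$
If $\mu>0$ and $\sum_j\mu_j=1$, the feasible direction with nonbasic part $\mu$ has basic components $f_l(\sum_j\mu_jz^j)$. Each of the $\tau(m,k)$ cells therefore supplies a different pattern.

c) Apply the arrangement formula to the functions $d_j$, $j\in I\cap J$, on $D$. ∎

Let $H$ be the binary entropy function. The usual estimates of binomial sums give
$$\log_2\tau(m,k)=mH(\min\{1/2,k/m\})+O(\log n).$$
Hence, as $n\to\infty$ with $m/n\to\theta\in(0,1)$,
$$\tau(m,k)^{1/n}\longrightarrow\lambda(\theta)=\begin{cases}2^\theta,&\theta\le2/3,\\ 2^{\theta H((1-\theta)/\theta)},&\theta\ge2/3.\end{cases}\tag{2.3}$$
Since $H(\varphi^{-2})=(1+\varphi^{-2})\log_2\varphi$, we have $\lambda(\theta)=\varphi$ at $\theta=1/(1+\varphi^{-2})=0.7236\ldots$. The base in Theorem 2.3a) is therefore best possible.

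## 3. Testing a Single Point

The patterns at $x$ can be generated without visiting the other subsets of $[n]$. The procedure below is incremental cell enumeration, as in [16], restricted to $T(x)$.

**Pattern Enumeration Algorithm**

*Step 1:* Find $J=\{j_1,\dots,j_q\}$ by minimizing and maximizing each coordinate over $F$.

*Step 2:* Search a binary tree depth first. A node at depth $i$ is a sign vector $(\sigma_1,\dots,\sigma_i)$, with the system
$$d\in T(x),\qquad \sigma_ld_{j_l}\ge1\quad(l=1,\dots,i).$$
Fathom the node if this system is infeasible. Otherwise, if $i<q$, create its two children.

*Step 3:* At a feasible node of depth $q$, solve (2.1) for $N=\{j_l:\sigma_l=-1\}$. If $N$ is improving, stop and report $x\notin EF$. If the search ends without an improving set, report $x\in EF$.

**Theorem 3.1:** For any $x\in F$ and any $p$, the algorithm decides whether $x\in EF$. It uses polynomial space and at most $(4n+1)|\mathcal N(x)|$ linear programs of polynomial size. At an extreme point, degenerate or not, its time is $O^*(\tau(m,k))$ and hence $O^*(\varphi^n)$.

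*Proof:* The feasible nodes of depth $q$ correspond exactly to $\mathcal N(x)$, so Proposition 2.1 gives correctness. A solution at any node can be perturbed to a generic feasible direction and rescaled. Thus every feasible node has a feasible descendant at depth $q$, and at most $n|\mathcal N(x)|$ nodes have children.

Step 2 therefore solves at most $2n|\mathcal N(x)|$ programs. Steps 1 and 3 solve at most $2n$ and $|\mathcal N(x)|$ programs, respectively. Only the current path is stored. The last assertion follows from Theorem 2.3a). ∎

The bounding rule of [2] does not achieve this saving.

**Example 3.2:** Let $n=m+2$, with equations $w_l+\mu_1-\mu_2=1$ for $l\in[m]$, and let $x=(\mathbf 1,0,0)$. There are two criteria. In both, each $w_l$ has coefficient $[-1,1]$. Their remaining terms are
$$\pm m(\mu_1-\mu_2)-\tfrac12(\mu_1+\mu_2).$$
Along a feasible direction the basic variables contribute at most $m|\mu_1-\mu_2|$. One criterion therefore decreases whenever $\mu\ne0$, and $x\in EF$.

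At depth $i$, the relaxation in [2] fixes $i$ basic columns. Every other basic column may take the most favorable bound separately for each nonbasic variable. At $\mu=(1,1)$ both relaxed criteria equal $2(m-i)-1$, which is positive for $i<m$. No internal node is fathomed, and $2^{m+1}-1=2^{n-1}-1$ programs are solved. In contrast, $|\mathcal N(x)|=2$.

## 4. Determining All Efficient Extreme Points

We first record a standard consequence of the upper bound theorem [13]. That theorem states that a $k$-dimensional polytope with $f$ facets has at most
$$\binom{f-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{f-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}$$
vertices. By (2.2), this number is at most $\varphi^f+\varphi^{f-1}=\varphi^{f+1}$.

**Proposition 4.1:** $F$ has at most $\varphi^{n+2}$ extreme points, and they can be listed in time $O^*(\varphi^n)$.

*Proof:* Replace $b$ by $b+A(\varepsilon,\dots,\varepsilon^n)^{\mathsf T}$, where $\varepsilon>0$ is sufficiently small and has polynomial bit length. The resulting polyhedron $F'$ is nonempty and non-degenerate, and its feasible bases are feasible for $F$. A large upper bound on $\sum_jx_j$ turns $F'$ into a polytope with at most $n+1$ facets and keeps all its vertices. So $F'$ has at most $\varphi^{n+2}$ feasible bases. A search of its connected graph lists them by pivoting.

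Each $x\in F_{ex}$ is the unique minimizer of $\sum_{j\notin\operatorname{supp}(x)}y_j$ over $y\in F$. An optimal basis for this objective over $F'$ is also optimal over $F$, and so it yields $x$. ∎

Multiplying this bound by that of Theorem 3.1 gives only $O^*(\varphi^{2n})$, and $\varphi^2>2.6$. We do better by sharing the work among extreme points.

**Theorem 4.2:** Let $\gamma=2\exp(-0.00045)<1.9992$. For any $p$, the set $EF_{ex}$ can be listed, and it can be decided whether $EF$ is empty, in time and space $O^*(\gamma^n)$. Moreover, $|\mathcal N(F_{ex})|=O(\gamma^n)$.

*Proof:* List the extreme points. By Proposition 2.1, we must find which of their supports contain an improving set. Call such a support *small* if it has at most $0.55n$ elements, and *large* otherwise. We use Hoeffding's inequality [10] in the form
$$\beta(s,j)\le2^s\exp\!\big(-2(s/2-j)^2/s\big)\qquad(s\ge1,\ 0\le j\le s/2).\tag{4.1}$$

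*Small supports.* Let $\mathcal D$ consist of all subsets of small supports. By (4.1), at most $\gamma^n$ of its members have at most $0.485n$ elements. Every other member arises by deleting at most $0.065n$ elements from a small support. By Proposition 4.1 and (2.2) with $z=0.13$, their number is at most
$$\varphi^{n+2}\,(1.13)^{0.55n}(0.13)^{-0.065n}=O(1.98^n).$$
Hence $|\mathcal D|=O(\gamma^n)$.

Generate $\mathcal D$ by successive deletions, storing each set once. In order of increasing size, mark a set if it is improving or if deleting one element gives a marked set. The marked sets are those containing an improving set. This settles all small supports in time $O^*(\gamma^n)$.

*Large supports.* If a large support exists, then $m>0.55n$ and $k<0.45n$. Theorem 2.3c) and (4.1) give
$$|\mathcal N(F)|\le2^n\exp(-0.005n)\le\gamma^n.$$
At a relative interior point $x^*$ of $F$, which can be found by linear programming, we have $T(x^*)=D$ and $\mathcal N(x^*)=\mathcal N(F)$. The algorithm of Section 3, run without stopping, therefore lists the family $\mathcal A$ of improving members of $\mathcal N(F)$ in time $O^*(\gamma^n)$. By Proposition 2.1, it remains to find the large supports that contain a member of $\mathcal A$. We may assume $\mathcal A\ne\emptyset$.

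For every large support $S$, some cyclic renumbering of the coordinates gives
$$|S\cap[i]|\ge0.55\,i\qquad(i=0,\dots,n).\tag{4.2}$$
This is the familiar cycle lemma: start just after an index minimizing $|S\cap[i]|-0.55i$. We treat the $n$ renumberings separately. Fix one, let $\mathcal S$ be the family of large supports satisfying (4.2), and put
$$\mathcal S_i=\{S\cap[i]:S\in\mathcal S\},\qquad \mathcal A_i=\{N\setminus[i]:N\in\mathcal A\}.$$

For $Y\in\mathcal S_i$ and $Z\subseteq[n]\setminus[i]$, let $t_i(Y,Z)$ be true if some $N\in\mathcal A$ has $N\cap[i]\subseteq Y$ and $N\setminus[i]=Z$. It is false for $Z\notin\mathcal A_i$, so only $|\mathcal S_i||\mathcal A_i|$ values need to be computed. Initially $t_0(\emptyset,Z)$ is true exactly for $Z\in\mathcal A$. Distinguishing whether $i\in N$ gives
$$t_i(Y,Z)=t_{i-1}(Y\setminus\{i\},Z)\ \vee\ \big(i\in Y\ \wedge\ t_{i-1}(Y\setminus\{i\},Z\cup\{i\})\big).$$
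The answer for $S\in\mathcal S$ is $t_n(S,\emptyset)$.

We claim that $|\mathcal S_i||\mathcal A_i|\le\gamma^n$ for every $i$. By (4.2) and (4.1),
$$|\mathcal S_i|\le\beta(i,0.45i)\le2^i\exp(-0.005i).$$
For $i\ge0.09n$ the claim follows from $|\mathcal A_i|\le2^{n-i}$. For $i=un$ with $u<0.09$, Theorem 2.3c) and (4.1) give
$$|\mathcal A_i|\le\beta(n-i,0.45n)\le2^{n-i}\exp\!\big(-(0.1-u)^2n/2\big)\le2^{n-i}\exp\!\big(-0.005(0.1-u)n\big).$$
The product is then at most $2^n\exp(-0.0005n)$. This proves the claim and the bound for listing $EF_{ex}$.

The support of any feasible point contains the support of an extreme point. By Proposition 2.1d), $EF$ is therefore empty exactly when $EF_{ex}$ is. Finally, $\mathcal N(F_{ex})\subseteq\mathcal D$ if there is no large support, and otherwise $|\mathcal N(F_{ex})|\le|\mathcal N(F)|\le\gamma^n$. ∎

The gain over $2^n$ is small. The next result shows that, for the size of a test family, it has to be small.

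**Proposition 4.3:** For infinitely many $n$ there is a rational $F$ with $|\mathcal N(F_{ex})|>1.97^n$.

*Proof:* For $n>2r$, let $F$ consist of the nonnegative vectors $(f(1),\dots,f(n))$, where $f$ is a monic polynomial of degree $2r$. This is a rational polyhedron of the required form, with $k=2r$. Call a sign word of length $n$,
$$+^{a_1}\,-^{b_1}\cdots\,+^{a_r}\,-^{b_r}\qquad(a_i,b_i\ge1),$$
*admissible* if $\sum_i\lfloor a_i/2\rfloor\ge r$. An admissible word has $n\ge3r$.

Such a word contains $r$ disjoint pairs $\{j,j+1\}$ of plus positions. The product of the corresponding factors $(y-j)(y-j-1)$ is nonnegative on the integers. It is the only monic polynomial of degree $2r$ with these zeros, so it gives an extreme point $x$.

The word has $2r-1$ sign changes, so it is the sign vector of the values of a polynomial of degree $2r-1$. This vector of values satisfies $Ad=0$ and is positive wherever $x$ vanishes. It is thus a generic member of $T(x)$. Hence $|\mathcal N(F_{ex})|\ge W(n,r)$, where $W(n,r)$ is the number of admissible words.

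We estimate $W$ by exponential tilting. Put $c=1.97$ and $z=1/c$. For $0<w<z^{-2}$ let
$$G(w)=\sum_{a,b\ge1}z^{a+b}w^{\lfloor a/2\rfloor-1}=\frac z{1-z}\left(\frac{z^3}{z^2w}+\frac{z^2+z^3}{1-z^2w}\right).$$
For $\xi,\eta>0$, the minimum of $\xi/v+\eta/(1-v)$ over $0<v<1$ is $(\sqrt\xi+\sqrt\eta)^2$. So $G$ has an interior minimizer $w$, with value
$$G=\frac{(1+\sqrt{1+c})^2}{c^3(c-1)}>\frac{7.4167}{7.4161}>1.$$

Draw $r$ independent pairs $(a_i,b_i)$ with probabilities $z^{a+b}w^{\lfloor a/2\rfloor-1}/G$. This distribution has geometric tails. Since $G'(w)=0$, the variables $\lfloor a_i/2\rfloor-1$ have mean zero, and their variance is positive and finite. Let $Q$ be their sum, and fix an integer $K$ larger than the mean of $a_i+b_i$.

By the central limit theorem and the law of large numbers, the event that $0\le Q\le\sqrt r$ and the word has length at most $Kr$ has probability at least some $\kappa>0$ for all large $r$. A word of length $n$ in this event is admissible and has probability $z^nw^Q/G^r$. Therefore
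$$\sum_{n\le Kr}W(n,r)z^n\ \ge\ \kappa\,G^r\max\{1,w\}^{-\sqrt r}\ >\ Kr$$
for all large $r$. For each such $r$, some $n\ge3r$ has $W(n,r)>z^{-n}=1.97^n$. ∎

## 5. Lower Bounds on Computing Time

Theorem 2.2 does not restrict an algorithm that inspects $L$ and $U$ before deciding what to do. We now show that, under (SAT), the number of patterns also governs such algorithms on powers of any fixed polyhedron.

Let $F_0$ be a rational polyhedron of our form, with $n_0$ variables and $m_0$ equations, and let $X_0\subseteq F_0$. Define
$$F_t=F_0^{\,t}\times\{(u,v)\ge0:u+v=1\},\qquad X_t=X_0^{\,t}\times\{(0,1)\}.$$
Then $F_t$ has $n_0t+2$ variables and $m_0t+1$ equations. If $\nu=|\mathcal N(X_0)|$, then $X_t$ has $\nu^t$ patterns. By Proposition 2.1, the inclusion $X_t\subseteq EF$ can be decided in time $O^*(\nu^t)$.

**Theorem 5.1:** Let $1<c<\nu$. Suppose that an algorithm, given any sufficiently large $t$ and integer bounds $L\le U$ with any number of rows, decides in time $O^*(c^t)$ whether $X_t\subseteq EF$ for the feasible set $F_t$. Then (SAT) is false.

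*Proof:* Let $J$ refer to $F_0$, and write $q=|J|$ and $\mathcal N=\mathcal N(X_0)$. For each $N\in\mathcal N$, fix $x^N\in X_0$ and a generic integer vector $g^N\in T(x^N)$ with $\operatorname{neg}(g^N)=N$. Such a vector exists because $T(x^N)$ is a rational cone. Let $R$ be the largest absolute value of an entry of these vectors.

Consider a CNF formula with $V=qt$ variables, indexed by $[t]\times J$. We may add unused variables, and we delete clauses that contain complementary literals. Identify a truth assignment with the tuple $(N_1,\dots,N_t)$, where $N_i$ is the set of $j\in J$ for which variable $(i,j)$ is false.

*One call decides whether some assignment in $\mathcal N^t$ is satisfying.* Write points of $F_t$ as $(x^1,\dots,x^t,u,v)$. Introduce the exact criteria $Ru+x^i_j$ and $Ru-x^i_j$ for all $(i,j)\in[t]\times J$. For each clause introduce one further criterion, with the following coefficients:

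- $[0,1]$ for $x^i_j$, if $(i,j)$ occurs positively in the clause;
- $[-1,0]$ for $x^i_j$, if $(i,j)$ occurs negatively;
- $-1$ for $u$, and $0$ for all remaining variables.

Suppose that $(N_1,\dots,N_t)\in\mathcal N^t$ satisfies the formula. The direction $d=(g^{N_1},\dots,g^{N_t},1,-1)$ is feasible at $(x^{N_1},\dots,x^{N_t},0,1)\in X_t$. Under $C^{\operatorname{neg}(d)}$, a true literal contributes at least $1$ to its clause criterion and a false literal contributes $0$. So all clause criteria are nonnegative on $d$. The exact criteria are nonnegative too, and each pair sums to $2R>0$. Hence $X_t\not\subseteq EF$.

Conversely, suppose that $Cd\gneq0$, where $C\in\Phi$ and $d=(d^1,\dots,d^t,\delta,-\delta)$ is feasible at a point of $X_t$. The exact criteria give $|d^i_j|\le R\delta$ for $j\in J$, and $d^i$ vanishes outside $J$. As $d\neq0$, we have $\delta>0$. By Proposition 2.1, each $d^i$ conforms to some $N_i\in\mathcal N$. A literal that is false under $(N_1,\dots,N_t)$ contributes at most $0$. The criterion of a false clause would thus be at most $-\delta<0$. Hence this assignment satisfies the formula.

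*Few translates of $\mathcal N^t$ cover all assignments.* For an integer $a\ge1$, regard $(2^J)^a$ as a group under symmetric difference. Take
$$M=\lceil qa\,2^{qa}/\nu^a\rceil\le2qa\,2^{qa}/\nu^a$$
independent uniformly random translates of $\mathcal N^a$. The expected number of uncovered elements is at most $2^{qa}\exp(-qa)<1$. So some $M$ translates cover the group.

Fix $a$ so large that $\zeta=(2qa)^{1/a}c/\nu<1$, and fix such a cover. Neither choice depends on the formula. Pad the formula so that $a$ divides $t$. Products of the fixed translates give $M^{t/a}$ translates of $\mathcal N^t$ that cover all assignments.

A translation amounts to negating some variables of the formula. Each translate can therefore be searched with one call, and satisfiability is decided in time
$$O^*(M^{t/a}c^t)\le O^*(2^{qt}\zeta^t)=O^*\big((2\zeta^{1/q})^V\big).$$
The base is less than $2$. ∎

**Corollary 5.2:** Assume (SAT), and let $p$ be part of the input.

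a) Let $0<\theta<1$, $\varepsilon>0$ and $1<c<\lambda(\theta)$. Non-degenerate extreme points cannot be tested in time $O^*(c^n)$, even on instances with $|m/n-\theta|<\varepsilon$. In particular, no general test runs in time $O^*(c^n)$ with $c<\varphi$.

b) Arbitrary feasible points cannot be tested in time $O^*(c^n)$ with $c<2$.

c) The set $EF_{ex}$ cannot be listed in time $O^*(1.97^n)$.

*Proof:* We may suppose $c>1$. On $F_t$, time $O^*(c^n)$ is $O^*((c^{n_0})^t)$. In each case we choose $F_0$ and $X_0$ with $\nu>c^{n_0}$ and apply Theorem 5.1.

a) By (2.3), there are $m_0,n_0$ with $|m_0/n_0-\theta|<\varepsilon$ and $\tau(m_0,n_0-m_0)>c^{n_0}$. Take the polyhedron and point of Theorem 2.3b). Then $X_t$ is a single non-degenerate extreme point, and the restriction on $m/n$ holds for large $t$.

b) Take the unit simplex in $\mathbb R^{n_0}$ and its barycenter. Here $\nu=2^{n_0}-2$, which exceeds $c^{n_0}$ for large $n_0$.

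c) Take $c=1.97$, a polyhedron from Proposition 4.3, and $X_0=(F_0)_{ex}$. Then $X_t\subseteq EF$ exactly when the list $EF_{ex}$ has $|X_0|^t$ points with $u=0$. ∎

Under (SAT), Theorem 3.1 thus has the optimal exponential rate for every limiting ratio $m/n$ in $(0,1)$. The difficulty persists for the narrow proportional intervals used in the experiments of [2].

**Corollary 5.3:** Assume (SAT), let $p$ be part of the input, and fix a rational $\rho\in(0,1)$. Non-degenerate extreme points cannot be tested in time $O^*(c^n)$ with $c<\varphi$, even if $F$ is bounded and $L=(1-\rho)\hat C$, $U=(1+\rho)\hat C$ with $\hat C\ge0$.

*Proof:* We transform any instance with a non-degenerate extreme point $x$ into one of this kind, adding one variable. Let $S=\operatorname{supp}(x)$ and $I=[n]\setminus S$. Append a variable $x_{n+1}\ge0$ and the equation $x_{n+1}+\sum_{j\in I}x_j=1$. The new polyhedron is bounded, and $(x,1)$ is a non-degenerate extreme point. In both instances the feasible directions are parametrized linearly by $d_I\ge0$.

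The outcome of the test depends only on the functions $\psi_i(d)=\max_{C\in\Phi}(Cd)_i$. With $\Delta=(U-L)/2$, the original functions have the form
$$\sum_{j\in S}\Delta_{ij}|d_j|+\sum_{j\in I}\alpha_{ij}d_j .$$
Set $\hat C_{ij}=\Delta_{ij}/\rho$ for $j\in S$, and $\hat C_{i,n+1}=K\ge0$. For nonnegative entries $\hat C_{ij}$, $j\in I$, the new functions are
$$\sum_{j\in S}\Delta_{ij}|d_j|+\sum_{j\in I}\big(\alpha'_{ij}+(1+\rho)\hat C_{ij}-(1-\rho)K\big)d_j ,$$
where $\alpha'_{ij}$ depends only on $A$, $S$, $\Delta$ and $\rho$. The two forms agree if
$$\hat C_{ij}=\frac{\alpha_{ij}-\alpha'_{ij}+(1-\rho)K}{1+\rho}\qquad(j\in I).$$
These entries are nonnegative for a large $K$ of polynomial bit length. Corollary 5.2a) completes the proof. ∎

## 6. Conclusions and Topics for Further Research

For $p\ge2n+1$, the sign patterns of the feasible directions give a smallest test family for $(P)$. At an extreme point their largest possible number is $\tau(m,n-m)$, and its worst-case growth rate in $n$ is the golden ratio. Under (SAT), and with the number of criteria unrestricted, no algorithm achieves a smaller base.

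Two questions are not settled here. Under (SAT), the best base for listing $EF_{ex}$ lies between $1.97$ and $1.9992$, and we do not know its value. Also, our lower bounds let the number of criteria grow, so they do not determine the best base at degenerate extreme points when $p$ is fixed.
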